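# The Worst-Case Capacity of Collision-Free TDMA with Finite Queues under Mesh and Tree Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collision-free time-slotted network, throughput is limited by the slot schedule and by the queues of the forwarding nodes. This paper determines how much data-collection capacity finite queues can cost when the schedule is optimal. Links are error-free, every relay stores at most $K$ packets, and every route contains at most $H$ relays. The worst case is taken over all such networks, with arbitrary conflicts between links and any number of gateways.

If a node may have several next hops, the guaranteed fraction of the unlimited-queue capacity region is exactly $K/(K+H)$, for all $K$ and $H$. If every node has one parent, the fraction tends to $\kappa(1-e^{-1/\kappa})$ as $H\to\infty$ and $K/\ln H\to\kappa$. With backlogged sources, fixed slotframes approach both values, and no adaptive store-and-forward protocol can guarantee more. For large $K$, the same values are approached as overall delivery ratios with Poisson traffic and drop-tail queues. The networks that prove tightness are very large and are not claimed to be geometric.

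## 1 Introduction

Industrial wireless networks use slot schedules to keep packets from colliding. Their nodes have little memory, so full queues become the main remaining obstacle to throughput. Kauer and Turau [1] model this situation for IEEE 802.15.4 TSCH. For a given routing tree and schedule, they link one Markov chain per node and estimate delivery ratio, delay and throughput. In their evaluation the queue length matters less than the schedule, but it matters more in the network with more hops.

A loss observed under one schedule may be the fault of that schedule. The underlying question is how much is lost under the best one, and how the queue length $K$ must grow with the number $H$ of relays on a route. This paper answers that question for the worst case over all link conflicts, with error-free links and any number of gateways.

There are three results.

- **Mesh routing.** The guaranteed fraction of capacity is exactly $K/(K+H)$. Backpressure attains it by a standard potential argument. The main step is a matching bound for every schedule.
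- **Tree routing.** The guaranteed fraction tends to $\kappa(1-e^{-1/\kappa})$ as $H\to\infty$ and $K/\ln H\to\kappa$. No bound on the number of nodes or children is needed.
- **Poisson traffic.** Up to terms that vanish for large $K$, both guarantees hold for the overall delivery ratio in the queue model of [1].

For example, guaranteeing 90% of capacity takes exactly $K=9H$ under mesh routing, and asymptotically about $4.66\ln H$ under tree routing. In each case, capacity refers to the permitted routes.

Sections 2 to 4 cover earlier work, the requirements and the model. Sections 5, 6 and 7 prove the three results. Section 8 discusses extensions and Section 9 concludes.

## 2 Related Work

Tassiulas and Ephremides [2] characterized capacity with unlimited queues and introduced backpressure. Conflict graphs are a standard model of interference [3]. Awerbuch and Leighton [4] analyzed local queue balancing with a quadratic potential, which is the method of Sect. 5.1.

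Giaccone, Leonardi and Shah [5], Le, Modiano and Shroff [6], and Xue and Ekici [7] give policies with finite queues that come within $\varepsilon$ of capacity. Their queue bounds are sufficient conditions. The one in [7], for example, is of order $N/\varepsilon$ per flow for $N$ nodes. Supittayapornpong and Neely [8] obtain losses that decay exponentially in the queue length, with constants that depend on the network. These works do not determine the best guarantee possible for given $K$ and $H$.

Finite queues have also been studied in large random networks [9] and on lines with erasures [10]. In wired trees with adversarial traffic, centralized control needs only constant queues [11], whereas local control needs logarithmic ones [12, 13]. The logarithm found here has a different cause. It comes from interference and persists under full central planning.

The proofs use time-expanded flows [14], greedy augmentation for several sources [15] and a rearrangement inequality [16]. Appendix A uses the idea of partial balance from product-form networks [17], and a rank-based rule in the spirit of [18].

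## 3 Requirements

A performance limit for scheduled networks has to cover four aspects.

- All schedules must be allowed, including irregular and adaptive ones.
- A relay has one queue for all forwarded packets, however many neighbors it has.
- Conflicts may couple distant links, so their service times cannot be assumed independent.
- The guarantee should apply to every source, so that distant nodes are not starved.

To isolate the effect of the relay queues, sources are first taken to be backlogged. Random packet generation is added in Sect. 7.

## 4 System Model

### 4.1 Networks and Slotframes

A *network* is a finite directed acyclic graph with $N$ nodes, together with a family $\mathcal I$ of collision-free link sets. The links are the permitted next hops. There are three kinds of nodes:

- *Sources* have no incoming links and always have packets.
- *Relays* store at most $K$ packets.
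- *Gateways* have no outgoing links. A packet is delivered when it reaches any gateway.

The family $\mathcal I$ is closed under taking subsets, and no member contains two links with a common relay. Every directed path contains at most $H$ relays. The network uses *tree routing* if every node has at most one outgoing link.

A *slotframe* is a sequence $M_1,\dots,M_T\in\mathcal I$, in which each listed link carries one packet. It is *$K$-lossless* if, at every relay, receptions minus transmissions stay in $[0,K]$ and return to $0$ at the end. Let $\Lambda_K$ be the closure of the set of source rate vectors of such slotframes. Concatenating slotframes and erasing packets shows that $\Lambda_K$ is convex and closed downwards.

This region covers every store-and-forward protocol, including those that adapt or drop packets. Indeed, take the first $T$ slots of a run that starts with empty relays, and erase all undelivered packets. What remains is a $K$-lossless slotframe.

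A *flow* is a vector $f$ in the convex hull of the indicator vectors of $\mathcal I$ that is conserved at every relay. Its *value* $F$ is the total rate leaving the sources. The source rate vectors of flows form the usual unlimited-queue region $\Lambda_\infty$ [2]. The *efficiency* of the network is

$$\eta=\max\{\rho\le1:\rho\Lambda_\infty\subseteq\Lambda_K\}.$$

### 4.2 Worst-Case Efficiency

Let $\eta_{\rm mesh}(K,H)$ be the infimum of $\eta$ over all networks. Let $\eta_{\rm tree}(K,H)$ be the infimum over those with tree routing.

**Theorem 1.** For all integers $K,H\ge1$,
$$\eta_{\rm mesh}(K,H)=\frac{K}{K+H}.$$

**Theorem 2.** If $H\to\infty$ and $K/\ln H\to\kappa\in(0,\infty)$, then
$$\eta_{\rm tree}(K,H)\to\kappa\left(1-e^{-1/\kappa}\right).$$

Both upper bounds are proved with networks in which $\mathcal I$ is given by a conflict graph and every node uses at most one link per slot.

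Write $\varphi(\theta)=(1-e^{-\theta})/\theta$, a function that decreases from $1$ to $0$. The least queue length that guarantees a fixed efficiency $\rho\in(0,1)$ is therefore

$$\left\lceil\frac{\rho H}{1-\rho}\right\rceil\ \text{ for meshes},\qquad (1+o(1))\frac{\ln H}{\varphi^{-1}(\rho)}\ \text{ for trees}.$$

### 4.3 Random Slot Sequences

Let $M_1,M_2,\dots\in\mathcal I$ be independent and identically distributed, with mean equal to a flow $f$ of value $F$. The links in $M_t$ are *offered* in slot $t$.

The time-expanded graph has a copy $(v,t)$ of each node for $1\le t\le T$. An offered link $(u,v)$ gives an arc $(u,t)\to(v,t)$ of capacity $1$. A relay gives arcs $(v,t)\to(v,t+1)$ of capacity $K$. Let $W_T$ be the maximum flow from source copies to gateway copies.

Maximum flows can be chosen integral, and an integral flow is a $K$-lossless slotframe. The limit $\Gamma=\lim E[W_T]/T$ exists by superadditivity.

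**Lemma 1.** If $\Gamma\ge\rho F$ for every such distribution on a network, then $\eta\ge\rho$.

*Proof.* Take $\lambda\in\Lambda_\infty$ with flow $f$, and offers with mean $f$. For a set $U$ of sources, path decomposition gives a flow $f^U\le f$ of value $\lambda(U)$ that starts only in $U$. Keeping each offer of $e$ with probability $f_e^U/f_e$ shows that the maximum flow from $U$ satisfies
$$E[W_T(U)]\ge\rho\lambda(U)T-o(T).$$

Given weights $w\ge0$, add the sources in order of decreasing weight and augment to a maximum flow after each addition. Augmentation never reduces the amount sent by a source. The resulting slotframe has weighted value $\int_0^\infty W_T(\{s:w_s>u\})\,du$, whose mean is at least $\rho(w\cdot\lambda)T-o(T)$. Thus no nonnegative $w$ separates $\rho\lambda$ from $\Lambda_K$, and $\rho\lambda\in\Lambda_K$. ∎

**Lemma 2.** Assign an amount in $[0,1]$ to each offer, and a level $y_v(t)\in[0,K]$ to each relay for $0\le t\le T$. Let $A$ be the total amount leaving the sources, and put
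$$\mathrm{Err}=\sum_{v,t}\left|y_v(t)-y_v(t-1)-\mathrm{in}_v(t)+\mathrm{out}_v(t)\right|.$$
Then $W_T\ge A-\mathrm{Err}-KN$.

*Proof.* Place the amounts on the link arcs and the levels on the storage arcs. All capacities are respected. The net amount crossing any cut is $A$ plus the sum of outflow minus inflow over the relay copies on its source side. That sum is at least $-\mathrm{Err}-KN$. Apply the max-flow min-cut theorem. ∎

## 5 Mesh Routing

### 5.1 Achievable Throughput

Let $q_v$ be the queue level of relay $v$, initially zero. Set $q=K$ at sources and $q=0$ at gateways. An offered link $e=(u,v)$ transmits exactly when $d_e=q_u-q_v>0$. No queue overflows or underflows.

Let $\Psi=\sum_v q_v(q_v+1)/2$, summed over relays. A transmission on $e$ changes $\Psi$ by an amount $\Delta\Psi$ with

$$d_e+\Delta\Psi=K\cdot\mathbf 1[u\text{ is a source}]+\mathbf 1[v\text{ is a relay}].$$

Suppose $A$ packets leave the sources in $T$ slots. Each visits at most $H$ relays, so summing gives

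$$\sum_{t\le T}\sum_{e\in M_t}d_e^+\le(K+H)A.$$

The set $M_t$ is independent of the current levels, and conservation gives $\sum_e f_ed_e=KF$. Hence the left side has mean at least $KFT$. At most $KN$ packets remain undelivered, so $\Gamma\ge FK/(K+H)$. Lemma 1 gives the lower bound in Theorem 1.

### 5.2 Worst-Case Network

The nodes are pairs $(x,\ell)$ with $x\in\{-1,1\}^n$ and $0\le\ell\le H+1$. Layer $0$ consists of sources and layer $H+1$ of gateways.

If $x_i=-1$ and $\ell\le H$, a link of *color* $i$ leads from $(x,\ell)$ to $(x',\ell+1)$, where $x'$ is $x$ with entry $i$ changed to $+1$. Two links conflict exactly when their colors differ. Each color is a matching.

Put $b_j=\binom{n-1}{j}$ and $r_j=\min(b_j,\dots,b_{j+H})$. Between two consecutive layers, there are $nb_j$ links whose tail has $j$ positive entries. For every $j\ge0$ and $\ell$, spread $r_j$ evenly over the links leaving layer $\ell$ whose tail has $j+\ell$ positive entries.

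This assignment is conserved by symmetry. It puts at most $1/n$ on each link, so equal time sharing of the colors supports it. Since $(b_j)$ is unimodal, its value is

$$\sum_jr_j\ge2^{n-1}-H\max_jb_j=(1-o(1))2^{n-1}\qquad(n\to\infty).\tag{1}$$

### 5.3 Moving Cuts

Consider any $K$-lossless slotframe. Slot $t$ uses a single color $i_t$, chosen arbitrarily if the slot is empty.

For a function $c$ on the cube, let $D_ic$ be its value at $x_i=+1$ minus its value at $x_i=-1$. For functions $c_1,\dots,c_T$ with values in $[0,H]$, define

$$J(c)=\sum_{t\le T}E\,(1-D_{i_t}c_t)^++2K\sum_{t<T}E\,(c_t-c_{t+1})^+,$$

where $x$ is uniform. One can think of $c_t(x)$ as the layer at which column $x$ is cut in slot $t$.

**Lemma 3.** The slotframe delivers at most $2^{n-1}J(c)$ packets.

*Proof.* Let $\langle a\rangle$ denote $a$ clipped to $[0,1]$. Give $(x,\ell)$ the potential $\langle c_t(x)+1-\ell\rangle$ in slot $t$. Sources have potential $1$ and gateways have potential $0$. Every delivered packet loses one unit of potential. The number of packets is therefore at most the sum, over all arcs, of capacity times the positive part of the potential drop.

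For $y\in[0,H+1]$ we have $\sum_{\ell=0}^H\langle y-\ell\rangle=y$, and each term is nondecreasing in $y$. So the storage arcs of column $x$ contribute $K(c_t(x)-c_{t+1}(x))^+$. The links from column $x$ to column $x'$ contribute $(1+c_t(x)-c_t(x'))^+$. There are $2^n$ columns and $2^{n-1}$ such pairs per slot. ∎

The expression $J$ makes sense for any finite set of colors, with one coordinate per color.

**Lemma 4.** Every color sequence of length $T$ admits functions with $J(c)\le TK/(K+H)$.

Together with (1), Lemmas 3 and 4 prove Theorem 1. Lemma 4 is proved in the next two subsections.

### 5.4 Distinct Colors

Suppose that no color repeats. Then the signs $\sigma_t=x_{i_t}$ are independent. Put $S=K+H$, and let $\bar a$ denote $a$ clipped to $\{0,\dots,S-1\}$.

The signs drive one walk forward in time and another backward:

$$p_{t+1}=\overline{p_t+\sigma_t},\qquad p'_{t-1}=\overline{p'_t+\sigma_t}.$$

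Choose $p_1$ and $p'_T$ independently and uniformly on $\{0,\dots,S-1\}$. The uniform distribution is stationary for these walks. Thus $p_t$, $\sigma_t$ and $p'_t$ are independent and uniform. Define

$$c_t=h(p_t+\sigma_t+p'_t),$$

where $h(s)$ is $(s-K+1)/2$ clipped to $[0,H]$.

*Link terms.* The variable $j=p_t+p'_t-(S-1)$ has probabilities $(S-|j|)/S^2$. The difference $D_{i_t}c_t$ equals $1$ for $|j|<H$, equals $1/2$ for $|j|=H$, and vanishes otherwise. Therefore

$$E\,(1-D_{i_t}c_t)^+=\frac2{S^2}\left(\frac K2+\sum_{i=1}^{K-1}i\right)=\frac{K^2}{S^2}.$$

*Storage terms.* The variables $a=p_t+\sigma_t$ and $b=p'_{t+1}+\sigma_{t+1}$ are independent and identically distributed. Moreover $c_t=h(a+\bar b)$ and $c_{t+1}=h(\bar a+b)$. Symmetry and the triangle inequality give

$$E\,(c_t-c_{t+1})^+\le E\,|h(a+\bar b)-h(\bar a+\bar b)|.$$

The difference is nonzero only if $a=S$ and $\bar b<H$, or if $a=-1$ and $\bar b\ge K$. Each case has probability $H/(2S^2)$ and gives a difference of size $1/2$. The right side is thus $H/(2S^2)$.

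Altogether, the mean of $J(c)$ is at most

$$T\,\frac{K^2+KH}{S^2}=T\,\frac K{K+H}.$$

Some fixed choice of $p_1$ and $p'_T$ meets this bound.

### 5.5 Repeated Colors

Every color sequence arises from one without repetitions by repeatedly identifying two colors $i$ and $j$. It suffices to show that one identification does not increase the least value of $J$.

Fix $t$ and all coordinates except $i$ and $j$. Sort the four values of $c_t$ as $w_1\le w_2\le w_3\le w_4$. On the merged coordinate, define

$$\tilde c_t(-1)=\frac{w_1+w_2}{2},\qquad\tilde c_t(+1)=\frac{w_3+w_4}{2}.$$

Every storage term, and every link term of another color, averages a convex function of the entrywise difference of two such 4-vectors. Sorting both vectors does not increase this average, because undoing an inversion does not [16]. Averaging pairs of entries does not increase it either, by Jensen's inequality.

Now consider a slot of color $i$. The new difference $(w_3+w_4-w_1-w_2)/2$ is at least the average of $D_ic_t$ over $x_j$. The function $d\mapsto(1-d)^+$ is convex and nonincreasing, so this link term does not increase. The same holds for color $j$. This proves Lemma 4 and Theorem 1. ∎

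## 6 Tree Routing

### 6.1 A Single Parent

Suppose a link is offered at Poisson rate $f_e$ and should carry a steady rate $\rho f_e$. Its lag behind that target can be given the tail $e^{-\theta u}$ whenever $\rho\le\varphi(\theta)$. A parent has only one queue, however, so the sum of its children's lags must be equally small. The following lemma, proved in Appendix A, achieves both for any number of children.

**Lemma 5.** Fix $\theta,\delta>0$ and $0<\rho<\varphi(\theta)$, and let $H$ be sufficiently large in terms of these constants. Consider any finite set of links offered by independent Poisson processes of rates $f_e>0$.

After neglecting links of total rate $O(H^{-2})\sum_ef_e$, one can send an amount in $[0,1]$ at each offer, using only the past and independent randomness, with the following property. For suitable random initial values, the lags
$$z_e(t)=z_e(0)+\rho f_et-(\text{amount sent on }e\text{ in }(0,t])$$
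satisfy $\sup_tE|z_e(t)|<\infty$. For all large $t$, each variable $y$ among the $z_e(t)$ and $Z(t)=\sum_ez_e(t)$ satisfies

$$P(y<-\delta\ln H)\le H^{-2},\qquad P(y>\delta\ln H+u)\le e^{-\theta u}+H^{-2}\quad(u\ge0).\tag{2}$$

The constant in the $O$-term depends only on $\rho,\theta,\delta$.

### 6.2 Achievable Throughput

Fix $\theta>1/\kappa$ and $0<\rho<\varphi(\theta)$. Choose $\delta>0$ with $\theta(\kappa-4\delta)>1$. Take any distribution as in Sect. 4.3, and delete links with zero flow.

Place the slots at the points of a rate-one Poisson process on $[0,T]$. This does not change $\Gamma$. The incoming links of a relay are never offered together, so their offers form independent Poisson processes. Apply Lemma 5 to the incoming links of each relay, and separately to each link that enters a gateway.

Apply it a second time with time reversed and fresh auxiliary randomness, obtaining variables $z'_e$ and $Z'_v$. At every offer, send the average of the two prescribed amounts. Neglected links send nothing and are assigned lag zero.

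For a relay $v$ with outgoing link $o$, define

$$x_v=\tfrac12\left(K+z_o+Z'_v-Z_v-z'_o\right).\tag{3}$$

By flow conservation, $x_v$ changes by the amount received minus the amount sent, apart from a drift caused by neglected links. Let $y_v$ be $x_v$ clipped to $[0,K]$. There are two contributions to the error in Lemma 2.

*Neglected links.* Path decomposition gives $\sum_ef_e\le(H+1)F$. Neglected links therefore contribute an error rate of $O(F/H)$.

*Clipping.* At an offer on a link incident to $v$, evaluate the forward variables just before the offer and the backward variables just after it. The former depend on the past of the Poisson process and the latter on its future. The two families are thus independent. Outside bounded intervals at the ends of $[0,T]$, they satisfy (2).

With these values, (3) is within $1/2$ of the actual value of $x_v$ on either side of the offer. Unless a lower-tail event in (2) occurs, clipping at $K$ therefore requires

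$$z_o+Z'_v>K-1-2\delta\ln H.$$

The two summands are independent. Comparing them with exponential variables bounds the probability of clipping at $K$ by

$$(1+\theta K)e^{-\theta(K-1-4\delta\ln H)}+4H^{-2}=o(1/H).$$

The same argument applies to $Z_v+z'_o$ and clipping at $0$. Each offer causes an error of at most one at each of its endpoints. The total error rate is thus $o(1/H)\sum_ef_e=o(F)$.

The sources send at rate $(\rho-o(1))F$. Letting $T\to\infty$ in Lemma 2 gives $\Gamma\ge(\rho-o(1))F$, uniformly over networks and distributions. Apply Lemma 1, then let $\rho\uparrow\varphi(\theta)$ and $\theta\downarrow1/\kappa$. This gives
$$\liminf\eta_{\rm tree}\ge\varphi(1/\kappa).$$

### 6.3 Worst-Case Network

For the converse, each level of a tree is made to run on its own time scale. A rare shortage of slots at one level then limits all levels closer to the gateway.

Fix $0<\theta<1/\kappa$ and $\delta>0$. Put

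$$x=e^{-\theta},\qquad I=1-x-\theta x=\theta(\varphi(\theta)-x)>0,$$
$$\mu=\left\lceil\frac K{\varphi(\theta)-x}\right\rceil,\qquad k=\mu^2,\qquad n=H^2k^2,\qquad n_\ell=nk^{\ell-1}.$$

A tree has a gateway with one child, the relay at level $1$. Every relay at level $\ell\le H$ has $k$ children, which are sources if $\ell=H$. The incoming links of the relays at level $\ell$ form *stage* $\ell$.

A *label* is an array with entries $a_{\ell j}\in\{1,\dots,n_\ell\}$ for $\ell\le H$ and $j\le k$. It assigns color $a_{\ell j}$ to the $j$-th incoming link of every relay at level $\ell$. The network contains one tree for each label. Two links conflict if they share a node, or if they have the same stage number and different colors.

To construct a flow, choose an independent uniform color for each stage and propose all links of that color. Propose each gateway link independently with probability $k/n$. Cancel all proposed links that share a node with another one.

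In all but a fraction $Hk^2/n=o(1)$ of the trees, the $k$ label entries of each stage are distinct. In such a tree, a link of stage $\ell$ is proposed with probability $(k/n)k^{-\ell}$. A proposed link is cancelled with probability at most $2k/n$. Hence there is a flow whose average value per tree is

$$(1-o(1))\,k/n.\tag{4}$$

### 6.4 Slow Windows

Fix any $K$-lossless slotframe. Each slot uses one color per stage, chosen arbitrarily for idle stages. Divide time into consecutive *stage-$\ell$ windows* of length $\mu n_\ell/k$. These partitions are nested. Repeat the slotframe so that its length $T$ is a multiple of all window lengths.

Pick a uniformly random tree. For a stage-$\ell$ window $B$, let $Y_j$ count the slots of $B$ whose stage-$\ell$ color is $a_{\ell j}$. The $Y_j$ are independent, identically distributed nonnegative integers of mean $\mu/k$. Put $X_B=\sum_jY_j$.

During $B$, stage $\ell$ of this tree carries at most $k^{\ell-1}X_B$ packets. Levels $1,\dots,\ell$ store at most $k^{\ell-1}K'$ packets, where $K'=Kk/(k-1)$. The number delivered during $B$ is therefore at most

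$$\frac kn\,|B|\,\frac{X_B+K'}{\mu}.\tag{5}$$

Call $B$ *slow* if $X_B\le(x+\delta)\mu$. Whatever the color sequence,

$$P(B\text{ is slow})\ge e^{-\mu I-o(\mu)}=H^{-\theta\kappa-o(1)}.\tag{6}$$

To prove (6), let $p=P(Y_1>0)$ and $\nu=kp\le\mu$. Let $Q$ be the law obtained by keeping each $Y_j$ with probability $x$ and otherwise setting it to zero. Let $U$ count the nonzero terms.

Under $Q$, the sum has mean $x\mu$. By Markov's inequality, the window is slow with probability at least $\delta/(x+\delta)$. By Chebyshev's inequality, $U\ge x\nu-\mu^{2/3}$ with probability $1-o(1)$. On the latter event, using $kp^2\le1$,

$$\frac{dP}{dQ}=x^{-U}\left(\frac{1-p}{1-xp}\right)^{k-U}\ge e^{-\nu I-o(\mu)}\ge e^{-\mu I-o(\mu)}.$$

This proves (6).

Different stages have independent labels, and $\theta\kappa<1$. So every slot lies in a slow window of one of the stages $2,\dots,H$ with probability $1-o(1)$.

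Apply (5) to the maximal slow windows of these stages, which are disjoint. The remaining time is a union of stage-$1$ windows. Whether such a window remains is independent of its own $X_B$, which has mean $\mu$. The mean delivery rate per tree is therefore at most

$$\frac kn\left(x+\delta+\frac{K'}\mu+o(1)\right)\le\frac kn\left(\varphi(\theta)+\delta+o(1)\right).$$

Compare this with (4), then let $\delta\downarrow0$ and $\theta\uparrow1/\kappa$. This completes the proof of Theorem 2. ∎

## 7 Poisson Traffic and Drop-Tail Queues

In the queue model of [1], every non-gateway node $v$ generates an independent Poisson number of packets per slot, with mean $\lambda_v$. Generated and forwarded packets share one queue of length $K$. A node holding $q$ packets at the start of a slot accepts at most $K-q$ arrivals. It transmits in a scheduled slot if $q>0$.

**Theorem 3.** Suppose every non-gateway node uses at most one link per slot, routes have at most $H$ hops, and $\lambda\ne0$ lies in the unlimited-queue capacity region. For every integer $1\le B<K$ and every $\varepsilon>0$, some fixed collision-free schedule delivers at least the fraction
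$$\frac B{B+H}-\frac3{K-B}-\varepsilon$$
of all generated packets in the long run. Under tree routing, with $H\to\infty$ and $K/\ln H\to\kappa\in(0,\infty)$, some fixed schedule delivers at least the fraction $\kappa(1-e^{-1/\kappa})-o(1)$.

Taking $K-B=\lceil\sqrt K\rceil$ makes the first bound $K/(K+H)-O(K^{-1/2})$.

*Proof.* Put $B'=K-B$ and $F=\sum_v\lambda_v$. Note that $\lambda_v\le1$.

*Planning.* Regard each non-gateway node as a relay with queue length $B$, and attach a private source to it. Take $T$ independent auxiliary slots. With probability $1/2$, a slot is a *radio slot* and offers a random link set whose mean carries $\lambda$. Otherwise it offers the private link of each $v$ with probability $\lambda_v$. Call such an offer a *ticket*.

By Sect. 5.1 or 6.2, a $B$-lossless plan uses at least $\rho FT/2-o(T)$ tickets on average. Here $\rho$ is the corresponding guarantee for queue length $B$. The radio slots of this plan form the actual slotframe.

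*Matching packets to tickets.* For the analysis, give each node a waiting room of size $B'$, empty at the start of a slotframe. Packets generated in a radio slot enter it as far as they fit. Each ticket removes one packet if one is present.

Before clipping, the level $y$ changes in an auxiliary slot by a variable $D$ of mean zero, with $E[D^2]\le3\lambda_v/2$. If $y'$ is the new level and $C$ is the absolute amount clipped, then
$$(y+D-B'/2)^2\ge(y'-B'/2)^2+B'C.$$
Summing expectations shows that at most $3\lambda_vT/(2B')+O(1)$ tickets find no packet.

Call a packet *chosen* if it is removed by a ticket that the plan uses. For large $T$, some realization of the auxiliary slots gives on average at least $(\rho-3/B'-\varepsilon)F$ chosen packets per radio slot. Fix this realization and repeat it.

*Comparison with drop-tail.* At one node, consider the rule that accepts all forwarded packets and only the chosen local packets. By induction, its occupancy is at most the planned level plus the number of chosen packets in the waiting room. It never needs more than $B+B'=K$ places.

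Drop-tail accepts at least as many packets as any feasible rule with the same arrivals $A_t$ and transmission indicators $\tau_t$. This follows by induction from the monotone recursion for its cumulative acceptances and departures:
$$a_t=\min(a_{t-1}+A_t,\ d_{t-1}+K),\qquad d_t=\min(d_{t-1}+\tau_t,\ a_{t-1}).$$

So the number of drops at a node is at most the number of its own packets that are not chosen. Summing over nodes, the delivery rate is at least the rate of chosen packets. For trees, take $B'=\lceil\sqrt K\rceil$. ∎

## 8 Possible Extensions

### 8.1 Several Traffic Classes

Suppose several classes have their own gateways and routes, and each has a separate queue of length $K$ at every relay. Assign each offer at random to a class, in proportion to its flow on that link. Each class then sees a sequence as in Sect. 4.3, and the proof of Lemma 1 applies to the sum of their weighted values. The guarantees therefore hold for all classes together.

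### 8.2 Restricted Networks

The guarantees also cover networks with a single half-duplex gateway or with geometric interference. They may be improvable there, since the worst-case networks use many gateways and conflicts between distant links. Also open are the exact tree value for finite $H$, and the efficient construction of short slotframes.

## 9 Conclusion

With arbitrary link conflicts and any number of gateways, the worst-case cost of finite queues depends strongly on the routing structure. Under mesh routing, exactly $K/(K+H)$ of capacity can be guaranteed, and no planning improves on the guarantee of backpressure. Under tree routing, queues logarithmic in the depth are necessary and sufficient for a fixed efficiency, and the leading constant is explicit. Fixed slotframes approach both limits.

## Appendix A: Proof of Lemma 5

### Constants and Groups

Choose $\alpha>0$ with $\rho<\varphi(\theta+2\alpha)$, and put $\omega=\max(\theta,3/\delta)$. Choose $\beta\le1/4$, the reciprocal of an integer, so small that every $\rho'\in[\rho,\rho+\beta/4]$ satisfies

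$$\beta e^{\omega+2\alpha}\le\rho'\le(1-\beta)\varphi(\theta+2\alpha),\qquad\rho'(\theta+2\alpha)+\beta e^{\omega+2\alpha}<1-\beta.\tag{7}$$

This is possible because $\rho(\theta+2\alpha)<1$. Put $\gamma=\beta/64$ and $C=4/\min(\alpha,\gamma)$. Let $m$ be a multiple of $1/\beta$ with
$$C/m+C/\sqrt{\beta m}\le\delta/2.$$

Partition the rates into geometric intervals of ratio $1+\beta/4$. Within each interval, form as many *groups* of $m$ links as possible. The remaining links are *singles*.

Neglect singles of rate below $H^{-2}\sum_ef_e$. There are fewer than $m$ singles per interval. So the neglected rate is $O(H^{-2})\sum_ef_e$, and only $d=O(\ln H)$ singles remain.

Within a group, thin all offers to the smallest rate in that group. Call each group and each remaining single a *unit*. Unit $i$ has total offer rate $b_i$. Its total lag $\zeta_i$ grows at rate $\rho_ib_i$, where $\rho_i\in[\rho,\rho+\beta/4]$. Note that $Z=\sum_i\zeta_i$.

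### Stationary Distribution

Let $V$ be the maximum of $\max(\theta y,-\omega y)$, where $y$ ranges over $Z$ and the lags of the singles. Define probability densities

$$\pi_0(\zeta)\propto e^{-\alpha\sum_i|\zeta_i|-\alpha|Z|},\qquad\pi(\zeta)\propto\pi_0(\zeta)e^{-V}.$$

Given the other coordinates, let $p$ and $P$ be the conditional density and distribution function of $\zeta_i$ under $\pi$. Almost everywhere, $-(\theta+2\alpha)\le p'/p\le\omega+2\alpha$. Hence

$$\varphi(\theta+2\alpha)p(y)\le P(y+1)-P(y)\le e^{\omega+2\alpha}p(y).$$

By (7), the function

$$G(y)=\frac{(1-\beta)P(y)+\rho_ip(y)-\beta P(y+1)}{1-2\beta}$$

is strictly increasing and lies between $P(y)$ and $P(y+1)$. It is therefore a distribution function, and
$$h=\zeta_i-G^{-1}(P(\zeta_i))\in[0,1].$$

At an offer, unit $i$ sends $1$, $0$ or $h$ with probabilities $\beta$, $\beta$ and $1-2\beta$. A single makes this choice at random. A group makes it by rank:

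- It sends $1$ if the offered link has one of the $\beta m$ largest lags.
- It sends $0$ if the link has one of the $\beta m$ smallest lags.
- It sends $h$ otherwise.

Ties are broken in a fixed order. The offered link is uniform within its group, so the probabilities are as required.

One jump turns the distribution function $P$ into
$$\beta P(y+1)+\beta P(y)+(1-2\beta)G(y)=P(y)+\rho_ip(y).$$
Jumps thus change $P$ at rate $b_i\rho_ip$, while the drift changes it at rate $-b_i\rho_ip$. These cancel for every unit. Since jump rates are bounded and $\pi$ has an integrable gradient, $\pi$ is stationary. Start the unit lags in $\pi$, and divide each group's initial lag equally among its links.

### Lags of the Units

Under $\pi_0$, each $\zeta_i$ and $Z$ has a density proportional to $e^{-\alpha|y|}$ times a convolution of Laplace densities. That convolution is even and nonincreasing in $|y|$. Each of these variables therefore satisfies $\pi_0(|y|>u)\le e^{-\alpha u}$.

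A union bound gives $V\le(\omega/\alpha)\ln(2d+2)$ with $\pi_0$-probability at least $1/2$. Consequently

$$\pi\le(\ln H)^{O(1)}\,\pi_0e^{-V}.\tag{8}$$

For $Z$ and the singles, (8) gives an upper tail $(\ln H)^{O(1)}e^{-\theta u}$ and a lower tail $(\ln H)^{O(1)}e^{-\omega u}$. These imply (2) for large $H$. For a group, (8) gives

$$\pi(|\zeta_i|>u)\le(\ln H)^{O(1)}e^{-\alpha u}.\tag{9}$$

### Lags within a Group

Rescale time so that each link of the group is offered at rate one. Its lag then grows at a rate $\rho_e\in[\rho,\rho+\beta/4]$. Put $\xi_e=z_e-\zeta_i/m$ and $R=\|\xi\|_2$.

The sum of the $\beta m$ largest entries of $\xi$ is at least $\beta\|\xi\|_1/2$. Indeed, that sum is the maximum of $\sum_ew_e\xi_e$ over $w\in[0,1]^m$ with $\sum_ew_e=\beta m$. One may take $w_e=\beta(1+\mathbf 1[\xi_e>0]-s)$, where $s$ is the fraction of positive entries. Likewise, the sum of the $\beta m$ smallest entries is at most $-\beta\|\xi\|_1/2$.

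Let $g_e$ be the amount that link $e$ would send now. Since $\sum_e\xi_e=0$,

$$\sum_eg_e\xi_e=(1-h)\sum_{\rm largest}\xi_e-h\sum_{\rm smallest}\xi_e\ge\frac\beta2\|\xi\|_1,\qquad\sum_e\rho_e\xi_e\le\frac\beta4\|\xi\|_1.$$

An offer of $e$ changes $R$ by an amount satisfying
$$\Delta R\le\frac{-g_e\xi_e+1/2}{R},\qquad|\Delta R|\le\min\left(1,\frac{2|\xi_e|+1}{R}\right).$$

Use $e^u\le1+u+u^2$ for $|u|\le1$, and $\|\xi\|_1\ge R$. For $R\ge1$, the expected rate of change of $e^{\gamma R}$ is at most

$$e^{\gamma R}\left(-\frac{\gamma\beta}4+8\gamma^2+O(m/R)\right)=e^{\gamma R}\left(-\frac{\gamma\beta}8+O(m/R)\right).$$

For bounded $R$ this rate is bounded by a constant. Hence $\sup_tE[e^{\gamma R(t)}]=O(1)$. In particular, all lags have bounded absolute means.

Put $r=C\ln H$ and $a=(\delta/2)\ln H$. Call the state *good* if $R\le r$ and $|\zeta_i|\le r$. By (9) and the exponential moment, the state at any fixed time is good except with probability $H^{-3}$.

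In a good state, fewer than $\beta m$ links have $|\xi_e|>r/\sqrt{\beta m}$. By the choice of $m$, a link with $z_e>a$ then sends $1$, and a link with $z_e<-a$ sends $0$.

Let $\tau=C'\ln H$ for a large constant $C'$, and let $t\ge\tau$. Except with probability $(1+\tau)H^{-3}$, the state is good at time $t-\tau$ and just before every offer of $e$ in $(t-\tau,t]$. Assume this, so that $|z_e(t-\tau)|\le2r$.

*Lower tail.* Below $-a$, the lag grows at rate at least $\rho$ and has no downward jumps. It reaches $-a$ within time $2r/\rho\le\tau$ and afterwards stays at least $-a-1\ge-\delta\ln H$.

*Upper tail.* Let $N_e(s,t]$ count the offers of $e$. Considering the last time at which $z_e\le a$ gives

$$z_e(t)\le\max\left\{a+\sup_{s\le t}\big(\rho_e(t-s)-N_e(s,t]\big),\ \ 2r+\rho_e\tau-N_e(t-\tau,t]\right\}.$$

Since $\rho_e$ is bounded away from $1$, the second term is negative except with probability $H^{-3}$, if $C'$ is large enough. Since $\rho_e\theta\le1-e^{-\theta}$, the process $\exp(\theta(\rho_es-N_e(t-s,t]))$ is a supermartingale in $s$. The supremum therefore exceeds $u$ with probability at most $e^{-\theta u}$.

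The exceptional probabilities add up to less than $H^{-2}$. This proves (2) for the links in a group. ∎
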